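\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\w}{\wedge}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vb}{V^{\rm bar}}

\theoremstyle{definition}
\newtheorem{Satz}{Proposition}[section]
\newtheorem{Bem}[Satz]{Remark}
\newtheorem{Bsp}[Satz]{Example}

\title{Deterministic Income with Stochastic Interest Rates:\\ Guarantees and Limits for Constant Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study a household with an initial capital and a constant income, which consumes at a bounded rate, cannot borrow, and maximises its expected consumption discounted by a stochastic short rate. For the Vasicek model, Eisenberg conjectured that it is optimal to consume exactly when the short rate lies above a constant barrier. We show that the conjecture is false, but holds up to an absolute factor. For some parameters no constant barrier earns $77\%$ of the value. For all parameters with a positive long-term yield and every initial state, a suitably chosen constant barrier earns a fixed positive fraction of it.

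In two situations we find the best possible fraction over a whole class of models. Without income it is $1-1/e$, over all non-degenerate scalar diffusions with Lipschitz coefficients and a finite perpetuity price. With income and a quasi-stationary initial state it is $1/2$, over Markov models of any dimension. There, a fixed set of states takes the place of the barrier.

\vspace{6pt}\noindent
{\bf Key words:} optimal control, barrier strategy, Vasicek model, negative interest rates, stopping at Poisson times

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G30, 60G40
\end{abstract}

\section{Introduction}
As long as interest rates are positive, a household that maximises discounted consumption should spend its money as early as it can. If the short rate can become negative, waiting has a value, and one has to decide at which rates to save.

Eisenberg \cite{eis} posed this problem for a capital $x$, an income rate $\mu$, a maximal consumption rate $\xi>\mu$ and an Ornstein--Uhlenbeck short rate. She treated the Hamilton--Jacobi--Bellman equation in the viscosity sense and conjectured that the optimal strategy is given by a constant barrier for the short rate. For unrestricted consumption she proved this in \cite{eis2}. Related dividend problems are solved by Bandini et al.\ \cite{bdfg} for a non-negative rate, and by Eisenberg, Kremsner and Steinicke \cite{eks} for a horizon that does not depend on the strategy. For $\mu=0$ the problem is that of exercising a swing option, see Bender and Dokuchaev \cite{bd}.

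The appeal of a constant barrier is that it consists of one number. Once it is fixed, the decision to save depends neither on the date nor on the current wealth. But how much is lost by such a rule? Let $V$ be the value function and $\Vb$ the supremum of the returns of constant barriers, where the barrier may depend on the parameters and on the initial state. Spending the income at once gives a return comparable to $V$ only up to the factor $\mu/\xi$, which can be arbitrarily small. We prove three results in which no such factor is lost.
\begin{itemize}
\item In the model of \cite{eis}, where the long-term yield is positive, the infimum over all parameters and initial states satisfies
\[
0<\inf\frac{\Vb}{V}<0.77
\]
(Propositions \ref{lower} and \ref{upper}). The right inequality disproves the conjecture. We do not determine the exact infimum.
\item If $\mu=0$, then $\Vb\ge(1-1/e)V$ for every initial state and every non-degenerate scalar diffusion with Lipschitz coefficients and a finite perpetuity price. The constant is best possible in this class (Proposition \ref{swing}, Example \ref{bsp3}).
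\item In any Markov model started from a quasi-stationary law of the discounted process, consuming on one fixed set of states earns at least the fraction $\xi/(2\xi-\mu)\ge1/2$. For the above diffusions the set is given by a constant barrier. Over all Markov models the constant $1/2$ is best possible, and from a fixed initial state there is no positive constant at all (Proposition \ref{half}, Examples \ref{bsp1} and \ref{bsp2}).
\end{itemize}

Our barriers come from optimal stopping at Poisson times, introduced by Dupuis and Wang \cite{dw}. The two bounds from which we start are a continuous-time form of the bid price argument of Ma et al.\ \cite{ma} and Jiang \cite{jiang}. For one resource without replenishment that argument gives the factor $1/2$, so the case $\mu=0$ of the third result is essentially theirs. The new points are to keep the rule constant in time when income flows in, and to get beyond $1/2$ for diffusions.

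Guarantees for a single threshold go back to Samuel-Cahn \cite{sc}. Calibrating the threshold to the probability $1/e$ is familiar for independent offers \cite{ehks}, and monotone hazard rates are used for random horizons in \cite{abg}. Kessel et al.\ \cite{kessel} obtain guarantees for a fixed price under Poisson supply and independent bids. In our problem the discount factors at different dates are strongly dependent, and these results do not apply.

We begin with general Markov models, turn then to diffusions and finally to the Ornstein--Uhlenbeck process. What remains open is described in the concluding remark.

\section{Markovian Short Rate}
Let $\{Z_t\}$ be a c\`adl\`ag Markov process on a Polish space, and let the short rate be $r_t=r(Z_t)$ with a continuous function $r$. Put $U_t=\int_0^tr_s\md s$ and, for functions $u\ge0$,
\[
P_tu(z)=\mE_z\big[e^{-U_t}u(Z_t)\big],\qquad R_\lambda u=\int_0^\infty e^{-\lambda t}P_tu\md t,\qquad R=R_0\;.
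\]
Thus $P_t1$ is the price of a zero-coupon bond and $R1$ the price of a perpetuity. Throughout, $x\ge0$, $\xi>\mu\ge0$ and
\begin{equation}
\int_0^\infty(1+\mu t)P_t1(z)\md t<\infty\quad\mbox{for all }z\;.\label{fin}
\end{equation}
A progressively measurable process $\{c_t\}$ with values in $[0,\xi]$ is an admissible strategy if $C_t=\int_0^tc_s\md s$ satisfies $X_t:=x+\mu t-C_t\ge0$ for all $t$. The return function and the value function are
\[
V^C(z,x)=\mE_z\Big[\int_0^\infty e^{-U_t}c_t\md t\Big],\qquad V(z,x)=\sup_CV^C(z,x)\;.
\]
If $Z_0$ has the law $\pi$, we write $\pi$ in place of $z$.

A Borel set $A$ defines the strategy
\[
c_t=\begin{cases}\xi,&Z_t\in A,\ X_t>0\\ \mu,&Z_t\in A,\ X_t=0\\0,&Z_t\notin A\end{cases}
\]
with return $V^A$. Its surplus is obtained by reflection at zero:
\begin{equation}
X_t=\max\Big\{x+N_t,\ \max_{0\le v\le t}(N_t-N_v)\Big\},\qquad N_t=\mu t-\xi\int_0^t\one_A(Z_s)\md s\;.\label{refl}
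\end{equation}
For $A=\{r\ge\rho\}$ with $\rho\in[-\infty,\infty)$ we speak of the constant barrier $\rho$, write $V^\rho$ for its return and let $\Vb=\sup_\rho V^\rho$.

\subsection{Stopping at Poisson Times}
For $\lambda>0$ let $m_\lambda$ be the smallest non-negative solution of
\begin{equation}
m=\lambda R_\lambda(1\vee m)\;.\label{m}
\end{equation}
It is the increasing limit of the iteration started at $m=0$, and it is strictly positive. One can think of $m_\lambda$ as the value of one unit of money that may be spent only at the jumps of an independent Poisson process with intensity $\lambda$. Define
\[
g_\lambda=\lambda(1-m_\lambda)^+,\qquad A_\lambda=\{m_\lambda\le1\}\;.
\]
We drop the index when $\lambda$ is fixed.

\begin{Satz}\label{basic}
We have $m_\lambda=Rg_\lambda\le\lambda R1$, and $m_\lambda\le m_{\lambda'}\le\frac{\lambda'}\lambda m_\lambda$ for $\lambda\le\lambda'$. Moreover,
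\begin{align}
V&\le\int_0^\infty\Big\{(x+\mu t)\w\xi t+\frac\xi\lambda\Big\}P_tg\md t\le\Big(x+\frac\xi\lambda\Big)m+\mu Rm\;,\label{ub}\\
V^{A_\lambda}&=\mE\Big[\int_0^\infty e^{-U_t}g(Z_t)\Big\{C_t+\frac{c_t}\lambda\Big\}\md t\Big]\ge\int_0^\infty\Big\{(x+\mu t)\w\frac\xi\lambda\Big\}P_tg\md t\;.\label{lb}
\end{align}
\end{Satz}
\begin{proof}
$\bullet$ By the resolvent equation, $u=\lambda R1$ solves $u=\lambda R_\lambda(1+u)$. Hence $m\le u$. Write \eqref{m} as $m=R_\lambda g+\lambda R_\lambda m$ and iterate. Since $R=\sum_{n\ge0}(\lambda R_\lambda)^nR_\lambda$ and $R1<\infty$, we have $(\lambda R_\lambda)^nm\le(\lambda R_\lambda)^nu\to0$, and $m=Rg$ follows.

For $\lambda'\ge\lambda$ we get $m_{\lambda'}=R_\lambda(g_{\lambda'}+\lambda m_{\lambda'})\ge\lambda R_\lambda(1\vee m_{\lambda'})$. So $m_{\lambda'}\ge m_\lambda$, and consequently $g_{\lambda'}\le\frac{\lambda'}\lambda g_\lambda$.

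$\bullet$ For an admissible strategy, the Markov property and $m=Rg$ give
\[
\mE\Big[\int_0^\infty e^{-U_t}m(Z_t)c_t\md t\Big]=\mE\Big[\int_0^\infty e^{-U_t}g(Z_t)C_t\md t\Big]\;,
\]
which is finite by \eqref{fin}. Therefore
\[
V^C=\mE\Big[\int_0^\infty e^{-U_t}\big\{g(Z_t)C_t+c_t(1-m(Z_t))\big\}\md t\Big]\;.
\]
Now \eqref{ub} follows from $C_t\le(x+\mu t)\w\xi t$, from $c_t(1-m)\le\xi g/\lambda$ and from $\int_0^\infty tP_tg\md t=Rm$. For the strategy given by $A_\lambda$ we have $c_t(1-m)=c_tg/\lambda$. Whenever $g(Z_t)>0$, either $c_t=\xi$ or $C_t=x+\mu t$. This proves \eqref{lb}.
\end{proof}

\subsection{Quasi-Stationary Initial State}
We call a probability measure $\pi$ quasi-stationary if, for some $b>0$,
\[
\pi P_t=e^{-bt}\pi\quad\mbox{for all }t\ge0\;.
\]
In the Vasicek model, $b$ is the long-term yield and $\pi$ is the limit law of $r_T$ under the $T$-forward measure, see Section \ref{sec:ou}. It describes a plan whose rule is fixed today and whose payments begin in the far future.

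\begin{Satz}\label{half}
Let $\pi$ be quasi-stationary, $B=x+\mu/b>0$ and $\lambda=(\xi-\mu)/B$. Then
\[
V^{A_\lambda}(\pi,x)\ge\frac{\xi}{2\xi-\mu}\,V(\pi,x)\;.
\]
\end{Satz}
\begin{proof}
For a process $\Xi\ge0$ write $\langle\Xi\rangle=\mE_\pi[\int_0^\infty e^{-U_t}g(Z_t)\Xi_t\md t]$. Then $\langle1\rangle=\pi(m)\le\lambda/b$ and $\langle x+\mu t\rangle=B\pi(m)$. The main step is the inequality
\begin{equation}
\langle X\rangle\le B\,\langle\one_{[X>0]}\rangle\;.\label{key}
\end{equation}
As in Loynes \cite{loynes}, we look backwards from time $t$. Let $X^u_t=\max_{u\le v\le t}(N_t-N_v)$ be the surplus of a household that starts at time $u$ without capital. By \eqref{refl}, $X_t^0\le X_t\le x+X^0_t$.

Suppose $X^0_t>0$ and let $v^*=\sup\{v\le t:N_v<N_t\}$. Then $N_{v^*}=N_t$, and since $N'\le\mu$ we get $X^0_t\le\mu v^*$. Also $X^u_t>0$ for all $u<v^*$. Hence in every case
\[
X_t\le x\one_{[X_t>0]}+\mu\int_0^t\one_{[X^u_t>0]}\md u\;.
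\]
The Markov property at time $u$ and quasi-stationarity yield
\[
\mE_\pi\Big[\int_u^\infty e^{-U_t}g(Z_t)\one_{[X^u_t>0]}\md t\Big]=e^{-bu}\langle\one_{[X^0>0]}\rangle\le e^{-bu}\langle\one_{[X>0]}\rangle\;.
\]
Integration over $u$ proves \eqref{key}.

On $\{g>0\}$ we have $c_t/\lambda=\mu/\lambda+B\one_{[X_t>0]}$. So \eqref{lb} and \eqref{key} give
\[
V^{A_\lambda}(\pi,x)=\Big(B+\frac\mu\lambda\Big)\pi(m)+B\langle\one_{[X>0]}\rangle-\langle X\rangle\ge\frac\xi\lambda\,\pi(m)\;,
\]
while \eqref{ub} gives $V(\pi,x)\le(B+\xi/\lambda)\pi(m)=(2\xi-\mu)\pi(m)/\lambda$.
\end{proof}

The next two examples are easiest to describe through prices. Take a finite Markov chain that is eventually killed, with jump rates $q_{ij}$, total exit rates $q_i$ (killing included) and prices $p_i>0$. Let $Z$ have the jump rates $q_{ij}p_j/p_i$, and let $r(i)=q_i-\sum_{j\ne i}q_{ij}p_j/p_i$. A comparison of the path densities shows that $p_iV^C(i,x)$ is the expected revenue of the killed chain started in $i$, when a unit consumed in state $j$ earns $p_j$.

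\begin{Bsp}[The constant $1/2$ is best possible]\label{bsp1}
Let the chain pass through $0,1,2$ and then be killed. The exit rates are $1,n,n^3$ and the prices are $n^{-3},1,n$. Let $x=0$, $\mu=1$ and $\xi=n^2$. A quasi-stationary law with $b=1$ is given by $\pi_i\propto\nu_ip_i$, where
\[
\nu=\Big(1,\ \frac1{n-1},\ \frac n{(n-1)(n^3-1)}\Big)\;.
\]
The revenue from the initial states $1$ and $2$ is at most $2$. So only the initial state $0$ matters as $n\to\infty$.

The income collected in state $0$ is exponential with mean $1$. The amount that can be consumed is exponential with mean $n$ in state $1$, and with mean $1/n$ in state $2$. Consuming down to the reserve $n^{-1/2}$ in state $1$, and as fast as possible in state $2$, earns $2-o(1)$. A set $A$ with $1\notin A$ earns at most $1+o(1)$. If $1\in A$, the surplus is zero on entering state $2$ with probability $1-o(1)$, and the revenue is again at most $1+o(1)$.
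\end{Bsp}

\begin{Bsp}[No constant for a fixed initial state]\label{bsp2}
Let $x=0$, $\mu=1$, $\xi=1/\delta$ and $\varepsilon<1/2$. After a mean time $\delta$, the chain leaves its initial state for $a_j$ with probability $\varepsilon^j$, $j=1,\dots,n$, and is killed otherwise. It stays in $a_j$ for a mean time $\varepsilon^{-2j}$, passes through $l_n,\dots,l_1$ and is killed. The state $l_i$ has mean duration $\delta\varepsilon^{-2i}$ and price $\varepsilon^i$. All other prices equal $\delta$.

In the limit $\delta\to0$, only the income collected in the $a_j$ and the consumption in the $l_i$ count. Consuming just in $l_j$ after a visit to $a_j$ earns $1/2$ for each $j$, hence $n/2$ in total.

Under any strategy, the pair $(a_j,l_i)$ contributes at most $\varepsilon^{i+j}(\varepsilon^{-2i}\w\varepsilon^{-2j})=\varepsilon^{|i-j|}$. Given a set $A$, let $k$ be the largest index with $l_k\in A$; if there is none, nothing is earned. The pair $(a_j,l_j)$ contributes nothing if $j>k$. If $j<k$, it contributes at most the probability that the surplus outlasts the visit to $l_k$, which is below $\varepsilon^2$. So every set earns at most $1+n^2\varepsilon$, and $\sup_AV^A/V$ can be arbitrarily small.
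\end{Bsp}

\section{Diffusion as a Short Rate}
In this section $Z_t=r_t$ solves
\[
\md r_t=\alpha(r_t)\md t+\gamma(r_t)\md W_t\;,
\]
where $\alpha$ and $\gamma>0$ are Lipschitz continuous on $\R$, and \eqref{fin} holds. The generator is denoted by $\mathcal L$.

\subsection{The Properties of $m_\lambda$}
Solutions with ordered initial values stay ordered, so $P_t$ preserves non-negative non-increasing functions. Hence $m$ is non-increasing, and by \eqref{m} strictly decreasing. Stopping the formula $m=Rg$ at the exit from a small interval shows that $m$ is continuous, and then that it is a $C^2$ solution of $\mathcal Lm-rm=-g$.

Since the coefficients grow at most linearly, there is a $t_1>0$ such that $\mP_r[\sup_{t\le t_1}r_t\le r/2]\ge1/2$ for all $r\le-1$. Thus $m(r)\ge\lambda R_\lambda1(r)\to\infty$ as $r\to-\infty$. On the other hand, $Rg=m>0$ forces $m<1$ somewhere. Consequently
\[
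A_\lambda=[\rho_\lambda,\infty),\qquad\rho_\lambda:=m_\lambda^{-1}(1)\in\R\;,
\]
and $\rho_\lambda$ is continuous in $\lambda$ by Proposition \ref{basic}.

Fix $\lambda$, and let $\rho=\rho_\lambda$ and $k=g/m=\lambda(1/m-1)^+$. The function $k$ vanishes on $(-\infty,\rho]$ and is non-decreasing. Under $\hat\mP_r$, let the short rate have the drift $\alpha+\gamma^2m'/m$, up to a possible explosion, and let it be killed at the rate $k$. Denote the killing time by $\zeta$, with $\zeta=\infty$ if no killing occurs before the explosion.

The process $e^{-U_t+\int_0^tk(r_s)\md s}m(r_t)/m(r)$ is the stochastic exponential of $\int\gamma m'/m\md W$. Girsanov's theorem and localisation give, for every non-anticipating functional $\Xi\ge0$ of the path,
\begin{equation}
\mE_r\Big[\int_0^\infty e^{-U_t}g(r_t)\Xi_t\md t\Big]=m(r)\,\hat\mE_r[\Xi_\zeta;\,\zeta<\infty]\;.\label{doob}
\end{equation}
The choice $\Xi=1$ shows that $\zeta<\infty$ almost surely. Finally, put
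\[
O_t=\int_0^t\one_{[r_s\ge\rho]}\md s,\qquad G_t(r)=\hat\mP_r[O_\zeta>t]\;.
\]

\begin{Satz}\label{mono}
The functions $Rm/m$ and $G_t$ are non-increasing in $r$, and $G_t$ is constant on $(-\infty,\rho]$. Moreover,
\begin{equation}
G_u(\rho)\ge G_t(\rho)^{u/t}\quad\mbox{for }0<u\le t\;.\label{ifr}
\end{equation}
\end{Satz}
\begin{proof}
$\bullet$ By \eqref{doob}, $Rm(r)/m(r)=\hat\mE_r[\zeta]$. Drive two copies by the same Brownian motion and kill them with the same exponential clock. They stay ordered and $k$ is non-decreasing, so the upper copy is not killed later.

$\bullet$ No killing occurs below $\rho$, and $\zeta$ is finite. Hence $G_t$ is constant on $(-\infty,\rho]$. Removing the time spent below $\rho$ gives a diffusion $Y$ on $[\rho,\infty)$, reflected at $\rho$ and killed at the rate $k$, with lifetime $O_\zeta$. The same coupling, applied to $Y$, shows that $G_t$ is non-increasing.

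$\bullet$ For \eqref{ifr} we use the exchange argument of Karlin and McGregor \cite{km}. Let $Y$ and $Y'$ be independent copies started at $\rho$ and at $y\ge\rho$. Then
\[
G_{s+u}(\rho)G_s(y)-G_s(\rho)G_{s+u}(y)=\hat\mE\big[G_u(Y_s)-G_u(Y'_s);\ \mbox{both are alive at }s\big]\;.
\]
The paths that meet by time $s$ contribute zero, by symmetry after the meeting. On the other paths $Y_s<Y_s'$. So the difference is non-negative. Integrating $y$ against the law of $Y_u$ on survival gives
\[
G_{s+u}(\rho)^2\ge G_s(\rho)\,G_{s+2u}(\rho)\;.
\]
As $G_0=1$, this yields \eqref{ifr} for rational $u/t$, and by monotonicity for all $u$.
\end{proof}

\subsection{The Case $\mu=0$}
\begin{Satz}\label{swing}
For a diffusion as above and $\mu=0$, it holds $\Vb(r,x)\ge(1-1/e)V(r,x)$ for all $(r,x)\in\R\times\R_+$.
\end{Satz}
\begin{proof}
Let $t=x/\xi>0$. The set of times $u$ with $r_u\ge\rho$ and $O_u=t$ is a Lebesgue null set. So \eqref{ub}, \eqref{lb} and \eqref{doob} give
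\begin{equation}
\frac{V(r,x)}{\xi m(r)}\le\hat\mE_r[\zeta\w t]+\frac1\lambda\;,\qquad\frac{V^\rho(r,x)}{\xi m(r)}=\hat\mE_r[O_\zeta\w t]+\frac{1-G_t(r)}\lambda\;.\label{two}
\end{equation}
Put $q(\lambda)=G_t(\rho_\lambda)$. We compare the two expressions term by term.

If $q(\lambda)\le1/e$, then $1-G_t(r)\ge1-1/e$ by Proposition \ref{mono}.

If $q(\lambda)\ge1/e$, then \eqref{ifr} gives $\hat\mE_y[O_\zeta\w t]\ge\int_0^te^{-u/t}\md u=(1-1/e)t$ for all $y\le\rho$. If the process is killed before it enters $(-\infty,\rho]$, then $O_\zeta=\zeta$. Otherwise we apply the strong Markov property at the entrance time. Together,
\[
\hat\mE_r[O_\zeta\w t]\ge(1-1/e)\,\hat\mE_r[\zeta\w t]\;.
\]

The function $q$ is continuous. Indeed, for any fixed $y<\rho_\lambda$,
\[
q(\lambda)=\frac1{m_\lambda(y)}\,\mE_y\Big[\int_0^\infty e^{-U_u}g_\lambda(r_u)\one_{[O_u>t]}\md u\Big]\;.
\]
Here $O_u$ is continuous in $\rho_\lambda$, and by the above remark on null sets dominated convergence applies. So there are three cases.
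\begin{itemize}
\item $q(\lambda)=1/e$ for some $\lambda$. Then both comparisons hold, and $V^{\rho_\lambda}\ge(1-1/e)V$.
\item $q<1/e$ everywhere. Then \eqref{two} gives $V^{\rho_\lambda}\ge(1-1/e)V/(1+\lambda t)$, and we let $\lambda\to0$.
\item $q>1/e$ everywhere. Then $V^{\rho_\lambda}\ge(1-1/e)(V-\xi m_\lambda/\lambda)$. As $\lambda\to\infty$, Fatou's lemma gives $\liminf m_\lambda\ge\liminf\lambda R_\lambda1\ge1$. Hence $m_\lambda/\lambda=R(1-m_\lambda)^+\to0$.\qedhere
\end{itemize}
\end{proof}

\begin{Bsp}[The constant $1-1/e$ is best possible]\label{bsp3}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Take a smooth $h>0$ with $h'<0$ and $\int h\varphi=1$, such that $v=-h/h'$ is constant near $+\infty$ and near $-\infty$. For $b>0$ let
\[
\md Z_t=\big(1+v'(Z_t)-Z_tv(Z_t)\big)\md t+\sqrt{2v(Z_t)}\md W_t,\qquad Z_0=0,\qquad r_t=Z_t+b\;.
\]
The coefficients are Lipschitz continuous, and the generator of $Z$ maps $h(z)$ to $zh(z)$. By Girsanov's theorem,
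\[
V^C=h(0)\,\mE^Q\Big[\int_0^\infty e^{-bt}\frac{c_t}{h(Z_t)}\md t\Big]\;,
\]
where under $Q$ the drift of $Z$ is $-1+v'-zv$. This diffusion does not depend on $b$ and is ergodic with invariant density $h\varphi$. Comparison with the stationary solution gives $\mE^Q[F(Z_t)]\le\int Fh\varphi/\int_0^\infty h\varphi$ for non-decreasing $F\ge0$. So the variables $1/h(Z_t)$ are uniformly integrable, and \eqref{fin} holds.

Let $\mu=0$, $\xi=1$, $x=y/b$ and $b\to0$, and measure returns in units of $h(0)/b$. Put $u(z)=1-\Phi(z)$ and $d(z)=\int_z^\infty h\varphi$. By the ergodic theorem, the time averages of $\one_{[Z\ge z]}/h(Z)$ and $\one_{[Z\ge z]}$ converge to $u(z)$ and $d(z)$. By monotonicity the convergence is uniform in $z$. The barrier $z$ for $Z$ thus exhausts the capital at a time $T$ with $bT\to y/d(z)$, and its return converges, uniformly in $z$, to
\[
u(z)\big(1-e^{-y/d(z)}\big)\;.
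\]
Consuming at full rate until time $y'/b$, where $y'<y$, and using the barrier $z$ afterwards gives in the limit
\[
1-e^{-y'}+e^{-y'}u(z)\big(1-e^{-(y-y')/d(z)}\big)\;.
\]

Now fix $p\in(0,1)$ and $z_p$ with $u(z_p)=p$, and let $h\to\one_{(-\infty,z_p)}/(1-p)$ in $L^1(\varphi)$. Then $d\to(u-p)^+/(1-p)$ uniformly. We use the second strategy with $z=z_p$ and finally let $y'\uparrow y$. This shows that the infimum of $\Vb/V$ over our models is at most
\[
\frac{\sup_{d>0}\,(p+(1-p)d)(1-e^{-y/d})}{p+(1-p)(1-e^{-y})}\;.
\]
Choose $p/(1-p)=(e-2)y$, write $d=wy$ and let $y\to0$. The bound tends to
\[
\frac1{e-1}\,\sup_{w>0}\,(e-2+w)(1-e^{-1/w})\;.
\]
In the variable $s=e^{-1/w}$, the function under the supremum is $(e-2)(1-s)+\int_0^1s^t\md t$, which is concave. Its derivative vanishes at $w=1$. So the bound equals $1-1/e$.
\end{Bsp}

\section{Ornstein--Uhlenbeck Process as a Short Rate}\label{sec:ou}
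We come to the model of \cite{eis}, with an arbitrary income and a fixed initial state. Let
\[
\md r_t=a(\tilde b-r_t)\md t+\tilde\sigma\md W_t,\qquad a,\tilde\sigma>0,\qquad\sigma=\frac{\tilde\sigma}{\sqrt{2a}},\qquad b=\tilde b-\frac{\tilde\sigma^2}{2a^2}>0\;.
\]
By changing the unit of time we may assume $a=1$. Then $P_t1(r)=e^{f(r,t)}$ with
\[
f(r,t)=-bt-(r-b)(1-e^{-t})-\frac{\sigma^2}2(1-e^{-t})^2\;,
\]
so \eqref{fin} holds. Example \ref{bsp2} shows that a guarantee cannot follow from the Markov property alone.

\subsection{Change of Measure and Hitting Times}
We use the standardised rate $z=(r-b+\sigma^2)/\sigma$ and write $Z_t$ for the corresponding process. Since $(\mathcal L-r)e^{-r}=-be^{-r}$, Girsanov's theorem gives, for stopping times $T$ and $\mathcal F_T$-measurable $\Xi\ge0$,
\begin{equation}
\mE_r\big[e^{-U_T}\Xi;\,T<\infty\big]=\mE^Q_z\big[e^{-bT+\sigma(Z_T-z)}\Xi;\,T<\infty\big]\;.\label{Q}
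\end{equation}
Under $Q$ we have $\md Z_t=-Z_t\md t+\sqrt2\md W^Q_t$, with the standard normal law as invariant law. In particular, the law $\mathcal N(b,\sigma^2)$ of $r_0$ is quasi-stationary, and Proposition \ref{half} applies to it.

For $\beta>0$ let
\[
\Psi_\beta(z)=\int_0^\infty\theta^{\beta-1}e^{z\theta-\theta^2/2}\md\theta,\qquad\Psi=\Psi_b\;.
\]
This function is positive and increasing, and it solves $\Psi_\beta''-z\Psi_\beta'=\beta\Psi_\beta$. The hitting time $T_y$ of a level $y\ge z$ by $Z$ therefore satisfies
\begin{equation}
\mE^Q_z[e^{-\beta T_y}]=\Psi_\beta(z)/\Psi_\beta(y)\;.\label{hit}
\end{equation}
By the differential equation, $\Psi'(z)e^{-z^2/2}$ is increasing. So for $z>0$
\begin{equation}
\Psi(z)-\Psi(0)\le\Psi'(z)\int_0^ze^{(u^2-z^2)/2}\md u\le\frac2z\,\Psi'(z)\;.\label{slope}
\end{equation}

The substitution $\theta=\sigma e^{-t}$ shows that
\[
\psi(r):=\int_{-\infty}^\infty e^{f(r,t)}\md t=\sigma^{-b}e^{\sigma^2/2-\sigma z}\Psi(z)\;.
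\]
The function $\psi$ is strictly convex, tends to infinity at both ends and solves $\mathcal L\psi=r\psi$. At its minimum point $r^*$ we have $r^*\psi=\sigma^2\psi''>0$, so $r^*>0$. Let
\[
S(r)=\psi(r\w r^*)/\psi(r^*)\;.
\]
This is the marginal value of capital in the unrestricted problem \cite{eis2}. It is non-increasing, at least $1$, continuously differentiable, and $\mathcal LS\le rS$ away from $r^*$. Hence $e^{-U_t}S(r_t)$ is a supermartingale. Optional sampling at the times $\inf\{t:C_t>y\}$, $y>0$, gives for every stopping time $T$ and every strategy with $C_t\le t\w T$
\begin{equation}
V^C\le\mE\Big[\int_0^Te^{-U_t}S(r_t)\md t\Big]\;.\label{snell}
\end{equation}

Every function $u=RF$ with $F\ge0$ is excessive, that is, $u(r)\ge\mE_r[e^{-U_T}u(r_T);\,T<\infty]$ for all stopping times $T$. In particular, by \eqref{Q} and \eqref{hit},
\begin{equation}
m(r)\ge m(r')\,\psi(r)/\psi(r')\quad\mbox{for }r\le r'\;.\label{exc}
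\end{equation}
Finally, let $\bar m(z)=e^{\sigma z}m(r)$. Writing the iteration for \eqref{m} under $Q$ shows that $\bar m$ is non-decreasing.

\begin{Bem}
The barriers $\rho_\lambda$ satisfy a scalar equation. Let $\Lambda(r)=\lambda\int_0^\infty e^{-\lambda t+f(r,t)}\md t$ and $\chi(r)=e^{-\sigma z}\Psi_{b+\lambda}(-z)$. By the strong Markov property, $m=\psi/\psi(\rho_\lambda)$ below $\rho_\lambda$ and $m=\Lambda+(1-\Lambda(\rho_\lambda))\chi/\chi(\rho_\lambda)$ above it. As $m$ is differentiable, $\rho_\lambda$ solves $\psi'/\psi=\Lambda'+(1-\Lambda)\chi'/\chi$.
\end{Bem}

\subsection{A Guarantee for All Parameters}
\begin{Satz}\label{lower}
There is an absolute constant $c_0>0$ such that $\Vb(r,x)\ge c_0V(r,x)$ for all $a,\tilde\sigma,b>0$, all $\xi>\mu\ge0$ and all $(r,x)\in\R\times\R_+$.
\end{Satz}
\begin{proof}
Below, $K$ denotes absolute constants that may change from line to line.

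\smallskip\noindent
$\bullet$ \emph{Reduction to $x=0$.} Split a strategy into $C\w x$ and $(C-x)^+$. The first part is admissible without income, the second without capital. If $x>0$, take $\lambda=\xi/x$. By \eqref{ub} the first part earns at most $2xm(r)$, and by \eqref{lb} we have $xm(r)\le\Vb(r,x)$.

It remains to bound $V_0(r):=V(r,0)$, and we may assume $\mu=1$. For $\tau>0$ define
\[
L_\tau=\int_0^\tau P_tm_{\xi/\tau}\md t=\int_0^\infty(t\w\tau)P_tg_{\xi/\tau}\md t\;.
\]
This function equals $R(\int_0^\tau P_tg_{\xi/\tau}\md t)$ and is thus excessive. Since $P_tm$ is non-increasing in $t$, we have $L_\tau\ge\tau P_\tau m_{\xi/\tau}$. By \eqref{lb}, $\Vb(r,x)\ge L_\tau(r)$, and the barrier $-\infty$ gives $\Vb(r,x)\ge R1(r)$. So it suffices to find, for each $r$, a $\tau$ with
\begin{equation}
V_0(r)\le K\big(R1(r)+L_\tau(r)\big)\;.\label{goal}
\end{equation}
Define $z_1>0$ by $\Psi(z_1)=2\Psi(0)$, and let $r_1$ be the corresponding rate.

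\smallskip\noindent
$\bullet$ \emph{The case $r\le r_1$.} We have $Q[Z_t\ge z\w0]\ge1/2$, and $\bar m(z\w0)\ge\bar m(z)/2$ by \eqref{exc}. Together with the monotonicity of $m$ and $\bar m$, this gives for every $\lambda$
\[
\frac14e^{-bt}\le\frac{P_tm(r)}{m(r)}=e^{-bt}\,\frac{\mE^Q_z[\bar m(Z_t)]}{\bar m(z)}\le e^{-bt}+P_t1(r)\;.
\]
The quotient is continuous in $(t,\lambda)$ by Proposition \ref{basic}. Hence there is a $\tau\ge1/b$ such that, for $\lambda=\xi/\tau$,
\[
P_\tau m(r)=p\,m(r),\qquad p:=\frac1{4e}\;.
\]
Let $H=Rm(r)/m(r)<\infty$. By Proposition \ref{mono}, $R(m\one_{[r,\infty)})\le Hm$ on $[r,\infty)$. By the strong Markov property and the excessivity of $m$, this extends to all of $\R$. Further, $P_t(m\one_{(-\infty,r)})(r)\le e^{-bt}m(r)$, because $\bar m$ is non-decreasing. Splitting $Rm$ at time $\tau$, and the later part at the level $r$, we obtain
\[
H\le\tau+\frac1b+pH\;.
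\]
Thus $H\le3\tau$, and \eqref{ub} yields
\begin{equation}
V_0(r)\le(\tau+H)m(r)\le4\tau m(r)\le16e\,L_\tau(r)\;.\label{low}
\end{equation}

\smallskip\noindent
$\bullet$ \emph{The case $r>r_1$ and $z_1\ge\sigma$.} By \eqref{slope}, $\Psi'(z_1)\ge\sigma\Psi(z_1)/4$. For $y\ge z_1$ we have $\Psi'(y)\ge\Psi'(z_1)e^{\sigma(y-z_1)}$, and so $\Psi(y)\ge\frac14\Psi(z_1)e^{\sigma(y-z_1)}$. This means $\psi\ge\psi(r_1)/4$ on $[r_1,\infty)$, and hence $S\le4$ there.

Let $T$ be the hitting time of $r_1$, and split a strategy into $C\w T$ and $(C-T)^+$. By \eqref{snell} the first part earns at most $4R1(r)$. The second part is an admissible strategy that starts at time $T$ without capital. With the $\tau$ that \eqref{low} provides for $r_1$, the excessivity of $L_\tau$ gives
\[
V_0(r)\le4R1(r)+\mE_r[e^{-U_T}]\,V_0(r_1)\le4R1(r)+16e\,L_\tau(r)\;.
\]

\smallskip\noindent
$\bullet$ \emph{The case $z_1<\sigma$.} Here the bond prices have essentially one time scale, $t_0=(1+b+\sigma^2)^{-1/2}$. We claim that
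\begin{equation}
e^{-2}t_0\le\psi(r^*)\le\psi(0)\le Kt_0\;.\label{scale}
\end{equation}
Note that $-f(0,t)=b(t-1+e^{-t})+\frac{\sigma^2}2(1-e^{-t})^2$. On $[-t_0,0]$ we have $f(r^*,t)\ge f(0,t)\ge-2(b+\sigma^2)t^2\ge-2$, which gives the first inequality.

For $t\le1$ we have $-f(0,t)\ge(b+\sigma^2)t^2/6$. So $(-\infty,1]$ contributes at most $K(b+\sigma^2)^{-1/2}$ to $\psi(0)$. The interval $[1,\infty)$ contributes at most $e^{-\sigma^2/6}/b$. This proves \eqref{scale} for $b\ge1$.

If $b<1$, then $\Psi(0)\ge e^{-1/2}$, and Jensen's inequality gives
\[
\Psi'(\sigma)=e^{\sigma^2/2}\int_0^\infty\theta^be^{-(\theta-\sigma)^2/2}\md\theta\le\sqrt{2\pi}\,e^{\sigma^2/2}(1+\sigma)^b\;.
\]
Since $z_1<\sigma$, we have $\Psi(0)<\Psi(\sigma)-\Psi(0)\le\sigma\Psi'(\sigma)$, which forces $\sigma>1/6$. By \eqref{slope} we also have $\Psi(\sigma)<2(\Psi(\sigma)-\Psi(0))\le4\Psi'(\sigma)/\sigma$. As $f(0,t)\le f(b,t)+1$ for $t\ge0$, the interval $[1,\infty)$ contributes at most
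\[
e\,\psi(b)=e\,\sigma^{-b}e^{-\sigma^2/2}\Psi(\sigma)\le K/\sigma\le Kt_0\;.
\]
So \eqref{scale} holds for $b<1$ as well.

Now take $\lambda=1/t_0$ and $\tau=\xi/\lambda$. On $[0,t_0]$ we have $f(0,t)\ge-1/2$, so that
\[
m(0)\ge\lambda R_\lambda1(0)\ge(1-e^{-1})e^{-1/2}>1/3\;.
\]
The function $R1$ is non-increasing and at most $\psi$. Using \eqref{exc} on $(-\infty,0]$ and the monotonicity of $S$ on $[0,\infty)$, we get on all of $\R$
\[
R1\le\psi(r^*)S\le3\psi(0)\,(1\vee m)\;.
\]
By \eqref{scale}, both $S$ and $\lambda R1$ are at most $K(1\vee m)$. The resolvent equation and \eqref{m} improve the second bound to
\[
\lambda R1=\lambda R_\lambda(1+\lambda R1)\le K\lambda R_\lambda(1\vee m)=Km\;.
\]
We estimate the consumption before time $\tau$ by \eqref{snell}, and the consumption after $\tau$ by its maximal rate $\xi=\lambda\tau$:
\[
V_0\le\int_0^\tau P_tS\md t+\tau P_\tau(\lambda R1)\le K(R1+L_\tau)+K\tau P_\tau m\le K(R1+L_\tau)\;.
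\]
Thus \eqref{goal} holds in all cases.
\end{proof}

\subsection{Parameters for Which Every Constant Barrier Fails}
In the following model the initial capital and the later income call for different barriers. The capital is small and should be spent near $r^*$. The income builds up over a long time and should be spent at much lower rates as well.

\begin{Satz}\label{upper}
Let $w_0\approx0.729$ be the positive solution of $\Phi(w)=e^{-w^2/2}$. There are Vasicek models with $b>0$ and $\xi>\mu>0$, and initial states, along which
\[
\limsup\frac{\Vb}V\le\Phi(w_0)<0.77\;.
\]
In particular, a constant barrier is in general not optimal.
\end{Satz}
\begin{proof}
Let $\sigma\to\infty$ and choose
\[
z=\sigma/2,\qquad b=\xi=e^{-\sigma^2/10},\qquad\mu=\xi e^{-\sigma^2/20}\;.
\]
By \eqref{Q}, up to a factor common to all strategies, the return is $\mE^Q[\int_0^\infty D_tc_t\md t]$ with $D_t=e^{-bt+\sigma Z_t-\sigma^2/2}$. For $y\ge\sigma/2$ put
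\[
\Theta(y)=\mE^Q[D_{T_y}]=e^{\sigma y-\sigma^2/2}\,\Psi(\sigma/2)/\Psi(y)\;.
\]
Let $x=\kappa/\Theta(\sigma)$ with $\kappa=1/(\sqrt{2\pi}\,w_0)$, and let $\eta=x/\xi$.

\smallskip\noindent
$\bullet$ \emph{Asymptotics.} Uniformly in $y\in[\sigma/2,2\sigma]$ and $\beta\in[b,\sigma^{-1/2}]$,
\begin{equation}
e^{-y^2/2}\Psi_\beta(y)=\int_0^\infty\theta^{\beta-1}e^{-(\theta-y)^2/2}\md\theta\sim\frac{\sqrt{2\pi}}y\;.\label{lap}
\end{equation}
Indeed, $y^\beta\to1$, and $\theta\le1$ contributes at most $e^{-(\sigma/2-1)^2/2}/b=o(1/\sigma)$. Hence $\Theta(\sigma)\sim2e^{\sigma^2/8}$, and both $\eta$ and $\mu\Theta(\sigma)$ are of order $e^{-\sigma^2/40}$. Moreover, uniformly in $y\ge\sigma/2$,
\begin{equation}
\Theta(y)/\Theta(\sigma)=e^{-(y-\sigma)^2/2}+o(1)\;.\label{theta}
\end{equation}
For $y>2\sigma$ this follows from the convexity of $1/\Theta$.

Uniformly in $t\ge\sigma$ we have $\mE^Q[D_t]\sim e^{-bt}$. Let $Q^t$ be the probability measure whose $Q$-density is proportional to $D_t$. Under $Q^t$, the variable $Z_u$, $u\le t$, is normal with variance $1-e^{-2u}$ and mean
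\begin{equation}
ze^{-u}+\sigma e^{-(t-u)}(1-e^{-2u})\;.\label{mean}
\end{equation}

\smallskip\noindent
$\bullet$ \emph{Constant barriers.} Consider the barrier $y=\sigma-w$ for $Z$. All error terms in this step are uniform in $w$. By \eqref{mean}, the consumption after time $\sigma$ earns at most
\[
\xi\int_\sigma^\infty\mE^Q[D_t]\,Q^t[Z_t\ge y]\md t=\Phi(w)+o(1)\;.
\]
Before time $\sigma$, at most $\mu\sigma$ units are consumed beyond the first $x$. By the supermartingale property of $e^{-U}S$, each of them earns at most $\max\Theta$. Together they earn $o(1)$.

The first $x$ units are consumed during the first $\eta$ units of time that $Z$ spends above $y$. Let $y'=y\vee(\sigma/2)$, and let $M$ be the maximum of $Z-y'$ during the first $\eta$ units of time spent above $y'$. Each of these $x$ units is consumed at a time $t\ge T_{y'}$ with $D_t\le D_{T_{y'}}e^{\sigma M}$. The variable $M$ is independent of $\mathcal F_{T_{y'}}$. Above $y'$ the drift of $Z$ is negative. So $M\le2\sqrt2\max_{u\le\eta}|\tilde W_u|$, where $\tilde W$ is the Brownian motion obtained from $\int\one_{[Z>y']}\md W^Q$ by time change. Since $\sigma^2\eta\to0$, we get $\mE^Q[e^{\sigma M}]\to1$. By \eqref{theta}, the first $x$ units earn at most $\kappa e^{-w^2/2}+o(1)$.

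The function $\Phi(w)+\kappa e^{-w^2/2}$ has the derivative $\kappa(w_0-w)e^{-w^2/2}$ and is maximal at $w_0$. So every constant barrier earns at most $(1+\kappa)\Phi(w_0)+o(1)$.

\smallskip\noindent
$\bullet$ \emph{A better strategy.} Let $T=T_\sigma$. If $T\le\sigma-1$, spend the capital at the rate $\xi$ during $[T,T+\eta]$. By \eqref{hit} and \eqref{lap}, with $\beta=\sigma^{-1/2}$,
\[
\mE^Q\big[e^{-bT}(1-e^{-(\beta-b)T})\big]=o\big(\mE^Q[e^{-bT}]\big)\;.
\]
Hence $\mE^Q[D_T;\,T\le\sigma-1]\sim\Theta(\sigma)$. At time $T$ the short rate equals $b$, and $f(b,t)\to0$ uniformly on $[0,\eta]$. So the capital earns $\kappa+o(1)$.

For $t\ge\sigma$ let $I_t=\int_\sigma^t\one_{[Z_u\ge3\sigma/4]}\md u$, and consume at the rate $\xi$ whenever $Z_t\ge3\sigma/4$ and $\xi I_t\le\mu t$. This never uses more than the income received so far. By \eqref{mean}, for large $\sigma$ the $Q^t$-mean of $Z_u$ is at most $\sigma/4$ when $\sigma\le u\le t-2$. So the $Q^t$-mean of $I_t$ is at most $2+te^{-\sigma^2/8}$, and
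\[
Q^t[\xi I_t>\mu t]\le e^{\sigma^2/20}\big(2/t+e^{-\sigma^2/8}\big)\;.
\]
For $t=s/b$ with fixed $s>0$ this tends to zero, while $Q^t[Z_t\ge3\sigma/4]\to1$. By Fatou's lemma the income earns at least $\int_0^\infty e^{-s}\md s-o(1)=1-o(1)$.

Altogether the value is at least $1+\kappa-o(1)$, which proves the claim.
\end{proof}

\begin{Bem}
Propositions \ref{lower} and \ref{upper} place the worst ratio $\Vb/V$ in the Vasicek model in the interval $(0,\Phi(w_0)]$. Its exact value remains open, and the constant $c_0$ that our proof yields is small. For $\mu=0$ the ratio is at least $1-1/e$, and for a quasi-stationary initial rate it is at least $1/2$. These two constants are best possible in the larger classes of Sections 3 and 2, but we do not claim this within the Vasicek family. The parameters in Proposition \ref{upper} are far from market values, so the size of the loss in calibrated models is a separate question.
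\end{Bem}

\begin{thebibliography}{99}
\bibitem{abg} Alijani, R., Banerjee, S., Gollapudi, S., Munagala, K. and Wang, K.: Predict and match: prophet inequalities with uncertain supply. \emph{Proc. ACM Meas. Anal. Comput. Syst.} {\bf 4(1)}, (2020)
\bibitem{bdfg} Bandini, E., De Angelis, T., Ferrari, G. and Gozzi, F.: Optimal dividend payout under stochastic discounting. \emph{Math. Finance} {\bf 32}, 627--677, (2022)
\bibitem{bd} Bender, C. and Dokuchaev, N.: A first-order BSPDE for swing option pricing. \emph{Math. Finance} {\bf 26}, 461--491, (2016)
\bibitem{dw} Dupuis, P. and Wang, H.: Optimal stopping with random intervention times. \emph{Adv. Appl. Probab.} {\bf 34}, 141--157, (2002)
\bibitem{ehks} Ehsani, S., Hajiaghayi, M., Kesselheim, T. and Singla, S.: Prophet secretary for combinatorial auctions and matroids. \emph{Proc. SODA}, 700--714, (2018)
\bibitem{eis} Eisenberg, J.: Deterministic income with deterministic and stochastic interest rates. arXiv:1603.09519, (2016)
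\bibitem{eis2} Eisenberg, J.: Unrestricted consumption under a deterministic wealth and an Ornstein--Uhlenbeck process as a discount rate. arXiv:1603.07622, (2016)
\bibitem{eks} Eisenberg, J., Kremsner, S. and Steinicke, A.: Two approaches for a dividend maximization problem under an Ornstein--Uhlenbeck interest rate. arXiv:2108.00234, (2021)
\bibitem{jiang} Jiang, J.: Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829, (2023)
\bibitem{km} Karlin, S. and McGregor, J.: Coincidence probabilities. \emph{Pacific J. Math.} {\bf 9}, 1141--1164, (1959)
\bibitem{kessel} Kessel, K., Saberi, A., Shameli, A. and Wajc, D.: The stationary prophet inequality problem. arXiv:2107.10516, (2021)
\bibitem{loynes} Loynes, R.M.: The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} {\bf 58}, 497--520, (1962)
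\bibitem{ma} Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H.: An approximation algorithm for network revenue management under nonstationary arrivals. \emph{Oper. Res.} {\bf 68}, 834--855, (2020)
\bibitem{sc} Samuel-Cahn, E.: Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} {\bf 12}, 1213--1216, (1984)
\end{thebibliography}

\end{document}
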